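\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\m}{\mathsf m}
\newcommand{\M}{\mathcal M}
\newcommand{\CI}{\widehat{\mathrm{CI}}}
\newcommand{\osc}{\operatorname{osc}}

\title{Marginal Hazard Ratios Without Transportability:\\ Identification and Nearly Root-$n$ Inference under Unmeasured Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Weighted Cox analyses of externally controlled trials assume that measured covariates explain every prognostic difference between the cohorts. We show that the marginal hazard ratio can be learned without this assumption. Suppose that control outcomes follow a Cox model given all risk factors, measured or not. The baseline hazard is unknown, and the risk score has overlapping but otherwise arbitrary distributions in the two cohorts. If the marginal hazard ratio in the trial population is constant on a known time window, then the two observed survival curves identify it, together with the whole counterfactual control curve. No covariate, instrument, proxy, or propensity score is needed. For bounded, nonconstant log-risk, we construct confidence intervals with finite-sample coverage and length $n^{-1/2+o(1)}$ at every distribution in the model. The proof represents the hazard ratio as a residue at a complex zero of the counterfactual survival function. When the baseline hazard is known, root-$n$ length is attainable exactly when the risk score takes finitely many values. For a risk score with a continuous density, the optimal length is then $n^{-1/2}\exp\{(\gamma+o(1))\log n/(2\log\log n)\}$ with an explicit $\gamma$. For the conditional hazard ratio, the length can be no smaller than $1/\log n$ in order at the null.
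\end{abstract}

\section{Introduction}

An externally controlled trial compares patients given an investigational treatment with control patients from a registry or an earlier study. For a time-to-event endpoint, a common estimand is the marginal hazard ratio in the treated trial population, defined through a marginal structural Cox model \citep{hernan2000}. \citet{lee2026} estimate it by MEC-Cox, a weighted Cox regression whose propensity-odds weights are calibrated on machine-learned prognostic summaries. \citet{luo2023} and \citet{xu2026} give augmented and calibrated estimators of closely related parameters.

However, these methods address errors in modeling the \emph{measured} covariates. Their consistency rests on transportability: given those covariates, the two cohorts must have the same control prognosis. Trial patients are selected on performance status, organ function, and clinical judgment, which external sources often fail to record. Such selection leaves a bias that does not shrink with the sample size. Sensitivity analyses bound this bias \citep{ding2016,hu2025,baitairian2026}, but their bounds do not shrink to a point either. Point identification has relied on auxiliary variables, such as instruments \citep{wang2023}.

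In this paper, we show that two ingredients of \citet{lee2026}, taken together, can replace transportability. The first is the marginal proportional hazards model that defines their estimand. The second is a Cox model for the control outcome. They use it as a working model given measured covariates; we assume it given all risk factors, measured or not, with an arbitrary risk function. We obtain three results.
\begin{enumerate}[leftmargin=1.8em,itemsep=0.2em]
\item The marginal hazard ratio and the counterfactual control survival curve are identified, however large the finite bound on hidden selection is (Theorem~\ref{thm:id}).
\item For bounded, nonconstant log-risk, both can be estimated at rate $n^{-1/2+o(1)}$, with confidence sets that are valid at every sample size (Theorems~\ref{thm:stab} and~\ref{thm:ci}). Unmeasured confounding therefore does not change the exponent of the rate.
\item The $o(1)$ cannot be removed in general. We determine its leading term when the baseline hazard is known (Theorem~\ref{thm:sharp}).
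\end{enumerate}
The second result is the main one. The identification formula extrapolates to infinite follow-up, which suggests a logarithmic rate, and for the conditional hazard ratio nothing better is possible (Proposition~\ref{prop:log}). The marginal hazard ratio behaves differently because of non-collapsibility, which is usually regarded as a defect of the Cox model \citep{martinussen2013}. Changing the mix of patients keeps the survival curve an entire function of the baseline cumulative hazard. Raising that curve to a power close to, but different from, one does not. To our knowledge, no consistent estimator was previously available in this model.

Section~\ref{sec:setting} gives the assumptions and the identification result. Section~\ref{sec:inference} develops the confidence sets, and Section~\ref{sec:price} studies their optimality. Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

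\section{The Marginal Hazard Ratio under Unmeasured Confounding}\label{sec:setting}

\subsection{Setting and causal estimand}

\paragraph{Observed data.}
We have independent random samples of $n_1$ trial patients ($A=1$) and $n_0$ external controls ($A=0$), and we write $n=\min(n_0,n_1)$. Let $X$ and $U$ be the measured and unmeasured baseline variables, and let $T^0,T^1$ be the potential event times. The realized event time is $T=T^A$. As in \citet{lee2026}, the censoring time satisfies $C\perp(T^0,T^1,X,U)\mid A$, and its law may differ between cohorts. Follow-up ends at $\tau<\infty$, with $\Pr(C\ge\tau\mid A=a)>0$ for $a=0,1$. We observe $Y=\min(T,C,\tau)$ and $\delta=\mathbf 1\{T\le\min(C,\tau)\}$. Our procedures use only $(A,Y,\delta)$.

Define
\[
S_0(t)=\Pr(T^0>t\mid A=0),\quad S_1(t)=\Pr(T^1>t\mid A=1),\quad S_*(t)=\Pr(T^0>t\mid A=1).
\]
Their cumulative hazards $H_0,H_1,H_*$ are assumed continuous and finite on $[0,\tau]$ and zero at the origin. The data identify $S_0$ and $S_1$. The curve $S_*$ is counterfactual.

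\paragraph{Assumptions.}
\begin{enumerate}[leftmargin=1.5em,label={},itemsep=0.4em]
\item \textbf{\textit{B1. Marginal proportional hazards on a window.}} There are known times $0\le t_0<t_1\le\tau$ with $H_0(t_0)<H_0(t_1)$, and a constant $r>0$, such that
\[
H_1(t)-H_1(t_0)=r\{H_*(t)-H_*(t_0)\},\qquad t\in[t_0,t_1].
\]
\item \textbf{\textit{B2. Cox model for control given all risk factors.}} For an unknown function $\Lambda$ and an unknown risk score $V=v(X,U)\in(0,\infty)$,
\[
\Pr(T^0>t\mid X,U,A)=\exp\{-\Lambda(t)V\},\qquad t\in[0,\tau].
\]
\item \textbf{\textit{B3. Overlap in risk.}} Let $P$ and $Q$ be the laws of $V$ given $A=0$ and $A=1$. For some $\Gamma<\infty$, we have $\Gamma^{-1}P\le Q\le\Gamma P$.
\item \textbf{\textit{B4. Bounded, nonconstant log-risk.}} The variable $\log V$ is bounded, and $Q$ is not a point mass.
\end{enumerate}

\paragraph{Parameter of interest.}
The target is $r$. When $[t_0,t_1]=[0,\tau]$, B1 is the model of \citet{lee2026}, and $r=\exp(\theta_{ATT})$ in their notation. With a shorter window, the treatment effect is unrestricted outside it.

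Assumption B2 is the control arm of the sensitivity model of \citet{lin1998}, without its parametric restrictions. It makes $V$ a latent prognostic score in the sense of \citet{hansen2008}. Assumption B3 is a bound of the type used by \citet{tan2006}, imposed only on the scalar $V$; the covariates themselves need not overlap. Under B2 and B3, $Q$ is nondegenerate as soon as one measured covariate predicts survival among the external controls.

Every choice of $(r,P,Q,\Lambda)$ is compatible with B1 and B2. Indeed, take $U=V$, draw $T^0$ from B2, and give $T^1$ the survival function $S_*^r$ in the trial. Transportability given $X$ is not assumed, so weighting on $X$ is in general inconsistent.

\subsection{Identification by the hazard profile}

For a finite signed measure $\mu$, write $L_\mu(z)=\int e^{-zv}\mu(dv)$. Put $K_P=-\log L_P$ and $K_Q=-\log L_Q$. By B2, $H_0=K_P(\Lambda)$ and $H_*=K_Q(\Lambda)$. For $\xi=(r,P,Q)$, define the \emph{hazard profile}
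\[
\Phi_\xi(x)=r\,K_Q\{K_P^{-1}(x)\},\qquad x\ge0 .
\]
It eliminates the baseline hazard:
\begin{equation}\label{eq:profile}
H_*=r^{-1}\Phi_\xi(H_0)\ \text{ on }[0,\tau],\qquad H_1-\Phi_\xi(H_0)\ \text{ is constant on }[t_0,t_1].
\end{equation}

\begin{theorem}\label{thm:id}
Under B1--B3, the curves $S_0$ and $S_1$ on $[t_0,t_1]$ determine $\Phi_\xi$ on $[0,\infty)$, and
\[
r=\lim_{x\to\infty}\Phi_\xi(x)/x .
\]
Hence $r$ and $\{S_*(t):t\le\tau\}$ are identified, without knowledge of $\Gamma$.
\end{theorem}

Survival differences and restricted mean survival differences in the trial population are then identified as well. The proof is a short analytic continuation argument and gives no rate.

\subsection{Existing approaches}

\paragraph{Sensitivity analysis.}
\citet{lin1998} correct a Cox coefficient for a confounder whose distribution and effect the analyst specifies. \citet{ding2016} bound the bias in the hazard ratio for rare outcomes. \citet{hu2025} and \citet{baitairian2026} give nonparametric bounds for survival outcomes. These bounds do not rely on B2, and their width remains positive in the limit.

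\paragraph{Mixed proportional hazards.}
\citet{elbers1982} and \citet{heckman1984} identify a conditional hazard ratio with an unknown baseline hazard and an unknown frailty law. They require the frailty to be independent of the regressors, which here would mean $P=Q$ and hence no confounding. \citet{hahn1994} showed that the information in such models can be singular.

\paragraph{Identification from tails.}
Using the tail of the outcome to overcome selection appears in \citet{dhaultfoeuille2013}. A related phenomenon produces infinite design sensitivity in \citet{howard2021}. The limit in Theorem~\ref{thm:id} uses the same idea, although here the tail is never observed. The rates below come from a different argument.

\section{Nearly Root-$n$ Inference}\label{sec:inference}

\subsection{The hazard ratio as a residue}

\paragraph{Overview.}
Suppose for the moment that $\Lambda$ is known, and measure time by $s=\Lambda(t)$. On the window, the trial hazard is $-r\,g'(s)/g(s)$, where $g=L_Q$. Under B4, $g$ is entire and has complex zeros. At a zero of multiplicity $m$, the trial hazard has a pole with residue $-mr$. For example, if $V=R$ with probability $q$ and $V=1$ otherwise, the poles are
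\[
\frac{\log\{q/(1-q)\}+(2j+1)\pi i}{R-1},\qquad j\in\mathbb Z,
\]
and every residue equals $-r$, whatever $q$ and $R$ are.

Thus a small change in the confounder moves the poles but cannot alter the total residue inside a fixed contour. Theorem~\ref{thm:id} locates $r$ roughly, and a contour integral then locates it precisely. The contour lies at a finite distance from the data, and entire functions can be extrapolated over finite distances with little loss.

When $\Lambda$ is unknown, two candidate models have different time scales. The map between these scales is in general multivalued and has branch points. We show that for nearby candidates it is single-valued outside small discs, and that these discs cost an arbitrarily small part of the exponent.

\paragraph{Relevant literature.}
It is classical that transforms of bounded nondegenerate laws have zeros, so that such laws are not infinitely divisible \citep{lukacs1970}. For the stability of analytic extrapolation, see \citet{batenkov2019} and \citet{trefethen2020}. Deriving rates from a modulus of continuity follows \citet{donoho1991}.

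\subsection{Stability of the hazard ratio}

Fix $B\ge3$. Let $\Xi_B$ be the set of triples $(r,P,Q)$ in which $P,Q$ are probability measures on $[1,B]$ and
\begin{equation}\label{eq:class}
B^{-1}\le r\le B,\qquad B^{-1}P\le Q\le BP,\qquad \operatorname{Var}_Q(V)\ge B^{-1}.
\end{equation}
Let $\M_B$ be the set of data-generating laws $\m$ that satisfy B1 and B2 with a triple in $\Xi_B$. The baseline hazard and the censoring laws are restricted only as in Section~\ref{sec:setting}. After rescaling $V$ and $\Lambda$, every law that satisfies B1--B4 lies in $\M_B$ for all large $B$.

The signed time $Z=(2\delta-1)Y$ encodes $(Y,\delta)$. Let $F_a$ be its distribution function in cohort $a$. Tildes mark the quantities of a second law $\tilde\m$. Define
\[
d(\m,\tilde\m)=\max_{a=0,1}\ \sup_z|F_a(z)-\tilde F_a(z)| .
\]

\begin{theorem}\label{thm:stab}
For every $\m\in\M_B$ and $\varepsilon\in(0,1)$, there is $c=c(\m,B,\varepsilon)<\infty$ such that
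\begin{equation}\label{eq:stab}
|\tilde r-r|+\sup_{t\le\tau}|\tilde S_*(t)-S_*(t)|\le c\,d(\m,\tilde\m)^{1-\varepsilon}\qquad\text{for all }\tilde\m\in\M_B .
\end{equation}
Moreover:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.2em]
\item If $P\ne Q$, then \eqref{eq:stab} still holds when the variance constraint is removed from \eqref{eq:class}.
\item Suppose instead that the overlap constraint is removed from \eqref{eq:class}, for both $\m$ and $\tilde\m$. Then the identified set $\mathcal R=\{\tilde r:d(\m,\tilde\m)=0\}$ is finite, and $\operatorname{dist}(\tilde r,\mathcal R)\le c\,d(\m,\tilde\m)^{1-\varepsilon}$ for all $\tilde\m$.
\end{enumerate}
\end{theorem}

By part (b), overlap serves only to choose among finitely many candidates. Some such condition is needed, because $(r,P,Q)$ and $(r/2,P,Q*Q)$ have the same profile. The theorem does not require $P$, $Q$, or $\Lambda$ to be identified, and they are not identified when $P=Q$.

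\subsection{Confidence sets and point estimation}

Let $\widehat F_a$ be the empirical distribution function of $Z$ in cohort $a$. Define
\[
\widehat d(\tilde\m)=\max_a\sup_z|\widehat F_a(z)-\tilde F_a(z)|,\qquad a_n=\sqrt{\frac{\log(4/\alpha)}{2n}},\qquad \mathcal N=\{\tilde\m\in\M_B:\widehat d(\tilde\m)\le a_n\}.
\]
Let $\CI$ be the closed convex hull of $\{\tilde r:\tilde\m\in\mathcal N\}$. The confidence band for $S_*$ is the envelope of $\{\tilde S_*:\tilde\m\in\mathcal N\}$. Let $(\widehat r,\widehat S_*)$ come from any member of $\M_B$ that minimizes $\widehat d$ to within $1/n$.

\begin{theorem}\label{thm:ci}
Let $\m\in\M_B$ and $\varepsilon\in(0,1)$. There is $c=c(\m,B,\varepsilon)$ such that the following hold for all $n_0,n_1$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.2em]
\item On an event of probability at least $1-\alpha$, the interval $\CI$ contains $r$, the band contains $S_*$, and both have width at most $c\,a_n^{1-\varepsilon}$.
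\item Suppose that the samples come from arbitrary distributions of $Z$ within uniform distance $b\ge0$ of $F_0$ and $F_1$. On an event of probability at least $1-\alpha$,
\[
|\widehat r-r|+\sup_{t\le\tau}|\widehat S_*(t)-S_*(t)|\le c\,(a_n+b)^{1-\varepsilon}.
\]
\end{enumerate}
\end{theorem}

Part (b) shows that a departure of size $b$ from the model causes an asymptotic error of at most $b^{1-o(1)}$. Under the null hypothesis $S_1=S_*$, B1 holds automatically with $r=1$. Rejecting when $1\notin\CI$ is therefore a finite-sample level-$\alpha$ test of no effect in the presence of hidden selection.

\paragraph{Unknown $B$.}
Point estimation needs no sensitivity parameter. Set $\alpha=1/n$, take the smallest integer $B\ge3$ for which $\mathcal N$ is nonempty, and choose any member of $\mathcal N$. Suppose that $\m\in\M_{B_0}$ for an integer $B_0$. The classes are nested, so the chosen law lies in $\M_{B_0}$ and within distance $2a_n$ of $\m$ with probability at least $1-1/n$. Theorem~\ref{thm:stab} then gives the rate $n^{-1/2+o(1)}$ at every law that satisfies B1--B4.

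\section{The Price of Unmeasured Confounding}\label{sec:price}

In this section, $[t_0,t_1]=[0,\tau]$ and $n_0=n_1=n$. We take $\m\in\M_{B'}$ for some $3\le B'<B$, so that the constraints of $\M_B$ are slack. An interval computed from the $(A_i,Y_i,\delta_i)$ is \emph{honest} over a class if it has coverage at least $1-\alpha$ at every member and every $n$. We fix $\alpha<1/2$.

\subsection{The optimal length}

Let $\M_B(\Lambda)$ consist of the members of $\M_B$ with the same baseline hazard as $\m$. Put $\ell=\Lambda(\tau)$ and define
\[
\gamma=\min_{z:\,L_Q(z)=0}\log\Bigl|\zeta+\sqrt{\zeta^2-1}\Bigr|,\quad \zeta=\frac{2z}{\ell}-1,\qquad
\rho_n(\gamma)=n^{-1/2}\exp\Bigl(\frac{\gamma\log n}{2\log\log n}\Bigr).
\]
The square root is chosen so that the modulus exceeds one. Thus $\gamma\in(0,\infty)$ measures how far the nearest complex zero of the counterfactual survival function is from the follow-up interval.

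\begin{theorem}\label{thm:sharp}
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.3em]
\item Let $\mathrm{CI}_n$ be any interval that is honest over $\M_B(\Lambda)$. If $Q$ has infinite support, then for every $c<\infty$,
\[
\liminf_{n\to\infty}\Pr\nolimits_{\m}\bigl(|\mathrm{CI}_n|\ge c\,n^{-1/2}\bigr)\ge1-2\alpha .
\]
If $Q$ dominates a positive multiple of Lebesgue measure on some interval, then $c\,n^{-1/2}$ can be replaced by $\rho_n(\gamma')$, for every $0<\gamma'<\gamma$.
\item Compute $\CI$ with $\M_B(\Lambda)$ in place of $\M_B$. It is honest over $\M_B(\Lambda)$. For every $\gamma'>\gamma$ and all large $n$, we have $|\CI|\le\rho_n(\gamma')$ with probability at least $1-\alpha$. If $Q$ has finite support, the bound improves to $c\,n^{-1/2}$ for some $c<\infty$. The same bounds hold if $\Lambda$ is only known to lie in a band of width $O(n^{-1/2})$.
\end{enumerate}
\end{theorem}

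An interval that is honest over $\M_B$ is also honest over $\M_B(\Lambda)$. Hence part (a) applies when the baseline hazard is unknown, and Theorem~\ref{thm:ci} fails in general for $\varepsilon=0$. When the baseline hazard is known, parts (a) and (b) match, including the constant $\gamma$. The setting of part (b) is relevant when a registry records the risk factors, so that $\Lambda$ can be estimated by ordinary Cox regression, while the trial reports only event and censoring times.

\subsection{The roles of heterogeneity and of the marginal estimand}

The nearly parametric rate requires both a heterogeneous population and a marginal estimand.

\begin{proposition}\label{prop:log}
Let $\m$ have $r=1$ and $P=Q$. Consider either of the following classes:
\begin{enumerate}[label=(\alph*),leftmargin=2em,itemsep=0.2em]
\item $\M_B$ without the variance constraint;
\item $\M_B$ with B1 replaced by the conditional model $\Pr(T^1>t\mid X,U,A=1)=\exp\{-r\Lambda(t)V\}$.
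\end{enumerate}
There is $c>0$ such that every interval for $r$ that is honest over the class satisfies
\[
\liminf_{n\to\infty}\Pr\nolimits_{\m}\bigl(|\mathrm{CI}_n|\ge c/\log n\bigr)\ge1-2\alpha .
\]
\end{proposition}

At the same distribution of the data, and with the same restrictions on confounding, the marginal hazard ratio therefore admits intervals of length $n^{-1/2+o(1)}$, while the conditional hazard ratio requires length of order at least $1/\log n$.

\section{Discussion}\label{sec:discussion}

We showed that, under a latent Cox model for the control outcome, the estimand of \citet{lee2026} can be learned at a nearly parametric rate without transportability. The result also shows how much the marginal proportional hazards model assumes. It is often treated as a convenient way to define an estimand, yet combined with B2 it is strong enough to separate treatment from selection. Both assumptions need subject-matter support. In particular, B1 generally fails if treatment multiplies each patient's own hazard by a constant other than one.

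The main limitation is quantitative. Coverage holds at every sample size, but the constant in Theorem~\ref{thm:stab} comes from a compactness argument and may be very large. The subpolynomial factor can also be large. For example, $\gamma\approx3$ when $Q$ is uniform on $[1,4]$ and $\Lambda(\tau)=0.4$. The intervals should not be expected to be short in a trial of a few hundred patients, and our results give no reason to omit covariate adjustment there.

Several questions remain open. First, when $\Lambda$ is unknown, we have determined the exponent of the optimal length but have only a lower bound on the second-order term. Second, our coverage guarantee is uniform over $\M_B$, whereas our length bound is proved at each fixed law. Third, computing $\CI$ is a nonconvex problem for which we give no efficient algorithm. Finally, it would be useful to know how much measured prognostic summaries, such as those used by MEC-Cox, can reduce the constants.

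\appendix
\section{Proofs and Technical Lemmas}

\subsection{Notation and preliminary lemmas}

We write $\|\cdot\|_I$ for the supremum norm on $I$, $\|\phi\|_{C^1(I)}=\|\phi\|_I+\|\phi'\|_I$, and $\osc_J\phi=\sup_J\phi-\inf_J\phi$. The symbol $\lesssim$ hides constants that do not depend on $n$ or on the candidate $\tilde\m$.

Probability measures on $[1,B]$ carry the weak topology. The constraints in \eqref{eq:class} are closed, so $\Xi_B$ is compact, as are its variants in Theorem~\ref{thm:stab}. For such measures, $L_P$ is entire, $|L_P(z)|\le e^{B|z|}$, and weak convergence implies locally uniform convergence of $L_P$ on $\mathbb C$. On the real line, $K_P'$ is a tilted mean of $V$ and so lies in $[1,B]$. Consequently $\Phi_\xi$ is $B^2$-Lipschitz when $r\le B$, and it depends continuously on $\xi$, uniformly on compact sets.

Let $I$ be a compact real interval of positive length, and let $e\in(\mathbb C\cup\{\infty\})\setminus I$. Write $G_e$ for the Green function of the complement of $I$ with pole $e$. It is nonnegative, harmonic off $I\cup\{e\}$, continuous and zero on $I$, and tends to infinity at $e$. The set $\{G_\infty<\kappa\}$ is the interior of a Bernstein ellipse. For $I=[0,\ell]$, we have $G_\infty(z)=\log|\zeta+\sqrt{\zeta^2-1}|$.

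\begin{lemma}\label{lem:cheb}
Let $\phi$ be holomorphic and bounded by $c_0$ on $\{G_\infty<\kappa\}$, and real on $I$. There is $c=c(I,\kappa,c_0)$ such that:
\begin{enumerate}[label=(\roman*),leftmargin=2em,itemsep=0.2em]
\item for every $k\ge1$, some real polynomial $p$ of degree at most $k$, with coefficients bounded by $c^k$, satisfies $\|\phi-p\|_{C^1(I)}\le ck^2e^{-\kappa k}$;
\item if $\|\phi\|_I\le\eta$ with $0<\eta\le1/2$, then $\|\phi'\|_I\le c\,\eta\log^3(1/\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $\phi=\sum_j\phi_jT_j$ in the Chebyshev polynomials of $I$. Then $|\phi_j|\le2\|\phi\|_I$, and Bernstein's bound gives $|\phi_j|\le2c_0e^{-\kappa j}$ \citep[Theorem~8.1]{trefethen2013}. Also $\|T_j'\|_I=2j^2/|I|$, and the monomial coefficients of $T_j$ grow at most exponentially in $j$. Truncating at degree $k$ gives (i). Summing $j^2\min(\eta,c_0e^{-\kappa j})$ gives (ii).
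\end{proof}

\begin{lemma}\label{lem:haz}
For fixed $\m$ and all $\tilde\m$ with $d=d(\m,\tilde\m)$ small enough, $\|\tilde H_a-H_a\|_{[0,\tau]}\lesssim d$ for $a=0,1$.
\end{lemma}

\begin{proof}
Within cohort $a$, let $N(t)=\Pr(0<Z\le t)$ and $y(t)=\Pr(|Z|\ge t)$. Independent censoring gives $H_a(t)=\int_0^t dN/y$. Both $|N-\tilde N|$ and $|y-\tilde y|$ are at most $2d$, and $y(\tau)>0$. Write
\[
H_a(t)-\tilde H_a(t)=\int_0^t\frac{d(N-\tilde N)}{y}+\int_0^t\Bigl(\frac1y-\frac1{\tilde y}\Bigr)d\tilde N .
\]
Since $1/y$ is monotone, integration by parts bounds the first term by $4d/y(\tau)$ in absolute value. If $4d\le y(\tau)$, the second is bounded by $4d/y(\tau)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

Since $0<V<\infty$, each of $K_P$ and $K_Q$ is an increasing homeomorphism of $[0,\infty)$. On $(0,\infty)$ each is real-analytic with positive derivative. Hence $\Phi_\xi$ is real-analytic on $(0,\infty)$ and continuous at $0$, with $\Phi_\xi(0)=0$.

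As $t$ ranges over $[t_0,t_1]$, $H_0(t)$ covers the nondegenerate interval $J=[H_0(t_0),H_0(t_1)]$. By \eqref{eq:profile}, the observed curves determine $\Phi_\xi$ on $J$ up to an additive constant. Two profiles that differ by a constant on $J$ differ by that constant on $(0,\infty)$. The constant is zero because both vanish at the origin. So $\Phi_\xi$ is determined.

By B3, $|K_Q-K_P|\le\log\Gamma$. Therefore $|\Phi_\xi(x)-rx|\le r\log\Gamma$ for all $x\ge0$, which gives the limit. Finally, $H_*=\Phi_\xi(H_0)/r$. \qed

\subsection{Proof of Theorem~\ref{thm:stab}}

The main step is a local inequality that does not use overlap.

\begin{lemma}\label{lem:local}
Let $\xi=(r,P,Q)$, where $r>0$, $P$ and $Q$ are probability measures on $[1,B]$, and $Q$ is not a point mass. Let $J\subset[0,x_*]$ be a compact interval of positive length, and let $\varepsilon\in(0,1)$. There are a neighborhood of $\xi$ and a constant $c$ such that every $\tilde\xi$ in the neighborhood satisfies
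\[
|\tilde r-r|+\|\Phi_{\tilde\xi}-\Phi_\xi\|_{[0,x_*]}\le c\,\eta^{1-\varepsilon},\qquad \eta=\osc_J(\Phi_{\tilde\xi}-\Phi_\xi).
\]
\end{lemma}

\begin{proof}
Write $f=L_P$, $g=L_Q$, $\tilde f=L_{\tilde P}$, and $\tilde g=L_{\tilde Q}$. Let $I=K_P^{-1}(J)$ and $I_*=[0,K_P^{-1}(x_*)]\supset I$.

\medskip\noindent\textbf{Step 1. A contour around a zero.}
If $g$ had no zero, Hadamard's factorization theorem and $g(0)=1$ would give $g(z)=e^{-vz}$ for some $v$. Then $Q$ would be a point mass. So $g$ has a zero $z_0$, of multiplicity $m\ge1$.

The set $\mathcal E=\{z:f'(z)g(z)=0\}$ has no finite accumulation point and contains no real number. Choose a circle $\mathcal C$ centered at $z_0$ whose closed disc contains no real number and no other point of $\mathcal E$. The compact set $\mathcal K=\mathcal C\cup I_*$ is disjoint from $\mathcal E$.

\medskip\noindent\textbf{Step 2. A perforated disc and a harmonic barrier.}
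Choose $M$ so large that $\mathcal K\subset\{|z|<M\}$ and
\[
\max_{\mathcal K}G_\infty\le\frac\varepsilon4\min_{|z|=M}G_\infty ,
\]
with no point of $\mathcal E$ on $|z|=M$. Let $e_1,\dots,e_N$ be the points of $\mathcal E$ in $\{|z|<M\}$. Next choose $\sigma>0$ so small that the closed discs $|z-e_j|\le\sigma$ are disjoint, lie in $\{|z|<M\}\setminus\mathcal K$, and satisfy
\[
\max_{\mathcal K}G_{e_j}\le\frac{\varepsilon}{4N}\min_{|z-e_j|=\sigma}G_{e_j}.
\]
Define
\[
\Omega=\{|z|\le M\}\setminus\bigcup_{j}\{|z-e_j|<\sigma\},\qquad
u=\frac{G_\infty}{\min_{|z|=M}G_\infty}+\sum_{j=1}^N\frac{G_{e_j}}{\min_{|z-e_j|=\sigma}G_{e_j}} .
\]
The function $u$ is continuous on $\Omega$ and harmonic in $\operatorname{int}(\Omega)\setminus I$. It satisfies
\begin{equation}\label{eq:barrier}
u=0\ \text{on } I,\qquad u\ge1\ \text{on }\partial\Omega,\qquad u\le\varepsilon/2\ \text{on }\mathcal K .
\end{equation}
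None of these objects depends on $\tilde\xi$.

\medskip\noindent\textbf{Step 3. The change of time scale is holomorphic on $\Omega$.}
Let $\Omega'$ be a compact neighborhood of $\Omega$ that is disjoint from $\mathcal E$, and let $c_1=\min_{\Omega'}|f'|>0$. By uniform continuity of $f'$ on compact sets, for every small enough $\varrho>0$,
\[
|f(w)-f(z)|\ge c_1|w-z|/2\qquad\text{for } z\in\Omega',\ |w-z|\le\varrho .
\]
If $\tilde P$ is close enough to $P$, then $|\tilde f-f|<c_1\varrho/2$ at all points within distance $\varrho$ of $\Omega'$. By Rouch\'e's theorem, for each $z\in\Omega'$ the equation $\tilde f(w)=f(z)$ has exactly one root $w=h(z)$ in $|w-z|<\varrho$, and this root is simple.

By uniqueness and the implicit function theorem, $h$ is a single-valued holomorphic function on $\operatorname{int}(\Omega')$. By uniqueness and conjugation symmetry, $h$ is real at real points. Since $\varrho$ can be taken arbitrarily small, $h(z)\to z$ and $\tilde g\circ h\to g$ uniformly on $\Omega'$ as $\tilde\xi\to\xi$.

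Now $g$ has no zero on $\Omega'$. By Cauchy's estimates, for $\tilde\xi$ close enough to $\xi$, the function
\[
W=r\,\frac{g'}{g}-\tilde r\,\frac{(\tilde g\circ h)'}{\tilde g\circ h}
\]
is holomorphic near $\Omega$ and satisfies $|W|\le1$ on $\Omega$. We may also assume that $|\tilde g\circ h-g|<|g|$ on $\mathcal C$. Then $\tilde g\circ h$ and $g$ have the same winding number $m$ along $\mathcal C$, so
\begin{equation}\label{eq:residue}
\frac1{2\pi i}\oint_{\mathcal C}W(z)\,dz=m\,(r-\tilde r).
\end{equation}
This identity does not require $h$ to extend to the whole disc bounded by $\mathcal C$.

\medskip\noindent\textbf{Step 4. $W$ is small on $I$.}
For $s\in I_*$, we have $K_{\tilde P}\{h(s)\}=K_P(s)$. Therefore
\[
D(s):=(\Phi_{\tilde\xi}-\Phi_\xi)\{K_P(s)\}=r\log g(s)-\tilde r\log\tilde g\{h(s)\}.
\]
Thus $D(0)=0$, $D'=W$ on $I_*$, and $\osc_ID=\eta$. If $\eta=0$, then $W$ vanishes on the connected set $\operatorname{int}(\Omega)$, and the lemma follows from \eqref{eq:residue}.

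Otherwise, shrink the neighborhood so that $\eta\le1/2$. Fix $s_0\in I$ and a Bernstein ellipse of $I$ contained in $\Omega$. On this ellipse, $D-D(s_0)$ extends to a primitive of $W$, which is bounded by the diameter of the ellipse. Lemma~\ref{lem:cheb}(ii) gives
\[
\eta':=\|W\|_I\lesssim\eta\log^3(1/\eta),\qquad 0<\eta'\le1 .
\]

\medskip\noindent\textbf{Step 5. $W$ is small on $\mathcal K$.}
The function $\log|W|-(1-u)\log\eta'$ is subharmonic in $\operatorname{int}(\Omega)\setminus I$. By \eqref{eq:barrier} and $|W|\le1$, it is nonpositive on $I$ and on $\partial\Omega$. The maximum principle gives
\[
\|W\|_{\mathcal K}\le(\eta')^{1-\varepsilon/2}\lesssim\eta^{1-\varepsilon}.
\]
Now \eqref{eq:residue} bounds $|\tilde r-r|$, and $D(s)=\int_0^sW$ bounds $\|\Phi_{\tilde\xi}-\Phi_\xi\|_{[0,x_*]}$.
\end{proof}

\paragraph{From the local to the global inequality.}
Let $\xi$ be the triple of $\m$. Put $J=[H_0(t_0),H_0(t_1)]$, $x_*=H_0(\tau)$, and $\eta(\tilde\xi)=\osc_J(\Phi_{\tilde\xi}-\Phi_\xi)$. The function $\eta$ is continuous, so its zero set $\mathcal Z\subset\Xi_B$ is compact. By the proof of Theorem~\ref{thm:id}, every triple in $\mathcal Z$ has profile $\Phi_\xi$.

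Apply Lemma~\ref{lem:local} at every point of $\mathcal Z$. Finitely many of the resulting open neighborhoods, centered at triples $(r_j,P_j,Q_j)\in\mathcal Z$, cover $\mathcal Z$. Outside their union, $\eta$ is bounded away from zero by compactness, while $\tilde r$ and $\|\Phi_{\tilde\xi}\|_{[0,x_*]}$ are bounded. Hence
\begin{equation}\label{eq:global}
\min_j|\tilde r-r_j|+\|\Phi_{\tilde\xi}-\Phi_\xi\|_{[0,x_*]}\lesssim\eta(\tilde\xi)^{1-\varepsilon}\qquad\text{for all }\tilde\xi\in\Xi_B .
\end{equation}
By overlap, $r_j=\lim_{x\to\infty}\Phi_\xi(x)/x=r$ for every $j$.

\paragraph{Conclusion.}
The left side of \eqref{eq:stab} is bounded, so we may assume that $d=d(\m,\tilde\m)$ is small. By \eqref{eq:profile}, on $[t_0,t_1]$ and up to an additive constant,
\[
(\Phi_{\tilde\xi}-\Phi_\xi)(H_0)=\{\Phi_{\tilde\xi}(H_0)-\Phi_{\tilde\xi}(\tilde H_0)\}+(\tilde H_1-H_1).
\]
Lemma~\ref{lem:haz} and the Lipschitz property of $\Phi_{\tilde\xi}$ give $\eta(\tilde\xi)\lesssim d$. Then \eqref{eq:global} gives $|\tilde r-r|\lesssim d^{1-\varepsilon}$. It also gives, uniformly on $[0,\tau]$,
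\[
|\tilde S_*-S_*|\le|\tilde H_*-H_*|=\bigl|\Phi_{\tilde\xi}(\tilde H_0)/\tilde r-\Phi_\xi(H_0)/r\bigr|\lesssim d^{1-\varepsilon}.
\]
This proves \eqref{eq:stab}.

For (a), the variance constraint was used only to exclude point masses $\tilde Q$ from $\mathcal Z$. If a triple in $\mathcal Z$ had such a $\tilde Q$, overlap would give $\tilde P=\tilde Q$ and $\tilde r=r$. Then $\Phi_\xi(x)=rx$, so $K_Q=K_P$ and $P=Q$, a contradiction.

For (b), inequality \eqref{eq:global} and the bound $\eta(\tilde\xi)\lesssim d$ did not use overlap. They show that $\mathcal R\subset\{r_j\}$. Conversely, keep $H_1$ and the censoring laws, and take the triple $(r_j,P_j,Q_j)$ with baseline $K_{P_j}^{-1}(H_0)$. This gives a law at distance zero from $\m$. So $\mathcal R=\{r_j\}$, and (b) follows. \qed

\subsection{Proof of Theorem~\ref{thm:ci}}

The inequality of \citet{massart1990} states that $\Pr(\sup|\widehat F_a-F_a|>x)\le2e^{-2n_ax^2}$. Hence $\widehat d(\m)\le a_n$ with probability at least $1-\alpha$. On this event $\m\in\mathcal N$, and every $\tilde\m\in\mathcal N$ satisfies $d(\m,\tilde\m)\le2a_n$. Theorem~\ref{thm:stab} gives (a).

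In (b), $\widehat d(\m)\le a_n+b$ with probability at least $1-\alpha$. The approximate minimizer is then within distance $2(a_n+b)+1/n\lesssim a_n+b$ of $\m$, and Theorem~\ref{thm:stab} applies again. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Here $I=[0,\ell]$, $g=L_Q$, and $\lambda_n=\log n/(2\log\log n)$.

\paragraph{A two-point bound.}
Let $\beta=\beta_n\to0$ be positive, and let $\tilde Q=\tilde Q_n$ be probability measures with $\|d\tilde Q/dQ-1\|_\infty\to0$. Define $\tilde\m$ by replacing $(r,Q)$ with $(\tilde r,\tilde Q)$, where $\tilde r=r/(1+\beta)$. Keep $P$, $\Lambda$, and the censoring laws. Since $B'<B$, we have $\tilde\m\in\M_B(\Lambda)$ for large $n$. Put
\[
\eta=\|L_{\tilde Q}-g^{1+\beta}\|_{C^1(I)} .
\]
Both functions are uniformly bounded in $C^1(I)$ and bounded away from zero on $I$. Hence $\|L_{\tilde Q}^{\tilde r}-g^r\|_{C^1(I)}\lesssim\eta$.

On $[0,\tau]$, the trial event time has density $-(g^r)'\{\Lambda(t)\}$ with respect to $d\Lambda$. This density is bounded away from zero, and the mass beyond $\tau$ is $g(\ell)^r>0$. The squared Hellinger distance between the laws of one trial observation is therefore $\lesssim\eta^2$, because independent censoring cannot increase it. The external samples have the same law. So the total variation distance between the two experiments is at most $c_2\sqrt n\,\eta$, with $c_2$ depending only on $\m$ and $B$. Honesty at $\m$ and $\tilde\m$ gives, for large $n$,
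\begin{equation}\label{eq:twopoint}
\Pr\nolimits_{\m}\bigl(|\mathrm{CI}_n|\ge r\beta/2\bigr)\ge\Pr\nolimits_{\m}(r,\tilde r\in\mathrm{CI}_n)\ge1-2\alpha-c_2\sqrt n\,\eta .
\end{equation}

\paragraph{Part (a): infinite support.}
Consider the measures $d\mu=\phi\,dQ$ with $\phi$ bounded and $\int\phi\,dQ=0$. We claim that the derivatives $L_\mu'$ are dense in $C(I)$. Suppose that a finite signed measure $\nu$ on $I$ annihilates all of them. Then the entire function $vL_\nu(v)$ is constant on the support of $Q$, which has an accumulation point. It is therefore constant on $\mathbb C$, and it vanishes at $v=0$. So $\nu=0$, and the claim follows from the Hahn--Banach theorem.

Both $L_\mu$ and $g\log g$ vanish at $0$. Hence, for any $\iota>0$, some such $\mu$ satisfies $\|L_\mu-g\log g\|_{C^1(I)}\le\iota$. Take $\beta=2c/(r\sqrt n)$ and $\tilde Q=Q+\beta\mu$. Then $\eta\le\beta\iota+O(\beta^2)$. Apply \eqref{eq:twopoint}, let $n\to\infty$, and then let $\iota\to0$.

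\paragraph{Part (a): a density component.}
Suppose that $Q$ dominates a positive multiple of Lebesgue measure on $[v_0-w,v_0+w]$. Choose $\kappa<\gamma$ and $\vartheta\in(0,1)$ with $\vartheta\kappa>\gamma'$. Set
\[
k=\lfloor\vartheta\lambda_n\rfloor,\qquad \beta=2\rho_n(\gamma')/r=n^{-1/2+o(1)} .
\]

Let $\varphi_k$ be the density of $v_0$ plus a sum of $k+1$ independent uniform variables on $[-w/(k+1),w/(k+1)]$, and let $b_k$ be its Laplace transform. The distributional derivative of each uniform density has total variation norm $(k+1)/w$. So for $j\le k$, the derivative $\varphi_k^{(j)}$ is a function supported in $[v_0-w,v_0+w]$ and bounded by $\{(k+1)/w\}^{j+1}$. Its Laplace transform is $z^jb_k(z)$. Also $b_k(z)\to e^{-v_0z}$ locally uniformly.

The closed ellipse $\{G_\infty\le\kappa\}$ is simply connected and contains no zero of $g$. For large $n$, the function
\[
\phi=\frac{g^{1+\beta}-g}{\beta\,b_k}
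\]
is therefore holomorphic there and bounded uniformly in $n$. It satisfies $\phi(0)=0$. Take the polynomial of Lemma~\ref{lem:cheb}(i) and delete its constant term. This gives $p(z)=\sum_{j=1}^kp_jz^j$ with $|p_j|\le c^k$ and $\|\phi-p\|_{C^1(I)}\lesssim k^2e^{-\kappa k}$. Define
\[
\tilde Q(dv)=Q(dv)+\beta\sum_{j=1}^kp_j\varphi_k^{(j)}(v)\,dv .
\]
The added term has total mass zero. Its density is bounded in absolute value by
\[
\beta\exp\{k\log k+O(k)\}\le n^{-(1-\vartheta)/2+o(1)}\to0 .
\]
Thus $\tilde Q$ is a probability measure for large $n$, and $\|d\tilde Q/dQ-1\|_\infty\to0$. Finally, $L_{\tilde Q}-g^{1+\beta}=\beta b_k(p-\phi)$, so
\[
\sqrt n\,\eta\lesssim k^2\exp(\gamma'\lambda_n-\kappa k)\to0 .
\]
Inequality \eqref{eq:twopoint} completes the proof of (a).

\paragraph{Part (b): the general bound.}
Honesty follows as in Theorem~\ref{thm:ci}. On the event $\widehat d(\m)\le a_n$, every candidate satisfies $d(\m,\tilde\m)+\|\tilde\Lambda-\Lambda\|_{[0,\tau]}\lesssim n^{-1/2}$. Take any sequence of such candidates, and write $\tilde g=L_{\tilde Q}$ and $D=r\log g-\tilde r\log\tilde g$. Since $H_1=rK_Q(\Lambda)$ and $\tilde H_1=\tilde rK_{\tilde Q}(\tilde\Lambda)$, Lemma~\ref{lem:haz} gives
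\begin{equation}\label{eq:D}
\|D\|_I\lesssim n^{-1/2}.
\end{equation}
By Theorem~\ref{thm:stab}, $\tilde r\to r$, and so $\tilde g\to g$ on $I$. Compactness and uniqueness of Laplace transforms give $\tilde Q\to Q$. Hence $\tilde g\to g$ locally uniformly on $\mathbb C$.

In particular, $D$ is eventually holomorphic and uniformly bounded on a fixed Bernstein ellipse. By Lemma~\ref{lem:cheb}(ii), the entire function
\[
F=rg'\tilde g-\tilde rg\tilde g'=g\tilde gD'
\]
satisfies $\log\|F\|_I\le-\tfrac12\log n+O(\log\log n)$. Moreover $|F(z)|\le2B^2e^{2B|z|}$.

Put $M=\log n/\log\log n$. On the ellipse $G_\infty=\log M$ we have $|z|\le\ell M$, so $\log|F|\le c_3M$ there. The maximum principle between $I$ and this ellipse gives, uniformly on compact sets,
\begin{align*}
\log|F(z)|&\le\Bigl(1-\frac{G_\infty(z)}{\log M}\Bigr)\log\|F\|_I+\frac{G_\infty(z)}{\log M}\,c_3M\\
&\le-\tfrac12\log n+\{G_\infty(z)+o(1)\}\lambda_n .
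\end{align*}

Choose a zero $z_0$ of $g$ with $G_\infty(z_0)=\gamma$, of multiplicity $m$. Take a small circle $\mathcal C$ around it, with $\max_{\mathcal C}G_\infty<\gamma'$ and no other zero in its closed disc. For large $n$, $|g\tilde g|$ is bounded below on $\mathcal C$, and $\tilde g$ has $m$ zeros inside $\mathcal C$. Therefore
\[
m\,|r-\tilde r|=\frac1{2\pi}\Bigl|\oint_{\mathcal C}\frac{F}{g\tilde g}\,dz\Bigr|=o\{\rho_n(\gamma')\}.
\]
The sequence of candidates was arbitrary, so the length bound follows.

\paragraph{Part (b): finite support.}
Let $Q$ have atoms $v_1,\dots,v_N$. Suppose that $\sqrt n\,|\tilde r-r|\to\infty$ along a subsequence of candidates. Put $\beta=r/\tilde r-1$, so that $\beta\to0$ and $\sqrt n\,|\beta|\to\infty$. We may assume that $\beta$ has constant sign. Define $\nu_n=(\tilde Q-Q)/|\beta|$. By \eqref{eq:D}, $\tilde g=g^{1+\beta}+O(n^{-1/2})$ on $I$. Hence $L_{\nu_n}\to\pm g\log g$ uniformly on $I$.

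Let $x(v)=e^{-\ell v/(2N)}$ and $\Pi(v)=\prod_{i=1}^N\{x(v)-x(v_i)\}^2$. For $0\le j\le2N$, the integrals $\int x^j\,d\nu_n=L_{\nu_n}\{j\ell/(2N)\}$ are bounded. In particular, the positive measures $\Pi\,d\nu_n=\Pi\,d\tilde Q/|\beta|$ have bounded mass.

For complex $z$, regard $e^{-zv}$ as a smooth function of $x$, and interpolate it with double nodes at the points $x(v_i)$. This writes $e^{-zv}$ as a polynomial in $x$ of degree at most $2N-1$, plus a remainder of modulus at most $c\,\Pi(v)$. The coefficients and $c$ are bounded for $z$ in compact sets and $v\in[1,B]$. Thus the entire functions $L_{\nu_n}$ are locally uniformly bounded.

By Montel's theorem, some entire function $F_\infty$ equals $g\log g$ on $I$. Then $(F_\infty/g)'=g'/g$ on $I$, and hence on $\mathbb C$. The derivative of a meromorphic function has only zero residues, whereas $g'/g$ has a nonzero residue at each zero of $g$. This contradiction proves the bound $c\,n^{-1/2}$. \qed

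\subsection{Proof of Proposition~\ref{prop:log}}

Under $\m$ we have $S_1=S_0$, and this distribution of the data arises with $r=1$ in both classes. We construct alternatives indexed by a large integer $k$.

For (a), let $P^\circ$ and $Q^\circ$ be the gamma laws with rate $k/2$ and shapes $k$ and $k+1$. Put $\tilde r=k/(k+1)$. Then $L_{Q^\circ}^{\tilde r}=L_{P^\circ}$.

For (b), let $V_0$ take two values in $(1,B)$ and have variance greater than $1/B$. Let $E$ be independent of $V_0$, with density $e^{-|x|}/2$. Let $P^\circ$ and $Q^\circ$ be the laws of $V_0e^{E/k}$ and $V_0e^{(E+1)/k}$, and put $\tilde r=e^{-1/k}$. Then $L_{Q^\circ}(\tilde rs)=L_{P^\circ}(s)$ and $e^{-1}P^\circ\le Q^\circ\le eP^\circ$.

In both cases, let $\tilde P$ and $\tilde Q$ be these laws conditioned on $[1,B]$. The integral of $1+v$ over the discarded set is $O(e^{-c_4k})$ for some $c_4>0$. So conditioning changes each Laplace transform by $O(e^{-c_4k})$ in $C^1([0,\infty))$.

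The constraints of the relevant class hold for large $k$. In (a), $d\tilde Q/d\tilde P=v/\int v\,d\tilde P\in[1/B,B]$. In (b), we use $e<3\le B$ and $\operatorname{Var}_{\tilde Q}(V)\to\operatorname{Var}(V_0)$.

Take $\tilde\Lambda=K_{\tilde P}^{-1}(H_0)$, whose values lie in $[0,H_0(\tau)]$, and keep the censoring laws. The external law is unchanged. The trial survival curve is $L_{\tilde P}(\tilde\Lambda)$ under $\m$. Under the alternative it is $L_{\tilde Q}(\tilde\Lambda)^{\tilde r}$ in (a) and $L_{\tilde Q}(\tilde r\tilde\Lambda)$ in (b). As functions of $\tilde\Lambda$, the two curves differ by $O(e^{-c_4k})$ in $C^1([0,H_0(\tau)])$, and $-L_{\tilde P}'\ge e^{-BH_0(\tau)}$ on this interval.

As in the derivation of \eqref{eq:twopoint}, the two experiments are within total variation distance $O(\sqrt n\,e^{-c_4k})$. For $k=\lceil c_4^{-1}\log n\rceil$ this tends to zero, while $|\tilde r-1|\ge1/(2k)$. An honest interval must therefore contain both $1$ and $\tilde r$ with probability at least $1-2\alpha-o(1)$. \qed

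\end{document}
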